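\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{mydef}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Isom}{\operatorname{Isom}}

\begin{document}
\title{Procrustes Wasserstein Metrics of Every Order: A Dimension-Free Spectral Formula for Gaussian Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quadratic Procrustes Wasserstein distance between two Gaussian distributions is the Euclidean distance between their ordered principal standard deviations, and it is attained by matching principal axes. We extend this theorem to every order $p\ge1$, and to every convex increasing function of the distance as cost. We give a spectral formula whose additive error is at most a universal constant times the largest standard deviation, whatever the order, the dimension and the conditioning. Matching principal axes is optimal among all isometries up to the same error. In the plane, and whenever each covariance has at most two distinct eigenvalues, it is exactly optimal among orthogonal transformations, for every continuous increasing cost. As an application, we find the first correction to the quadratic formula and show that the linear Monge map can be suboptimal at leading order.
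\end{abstract}

\section{Introduction}

Data sets such as shapes or learned embeddings often come without a preferred coordinate system. Optimal Transport (OT) can still compare them, provided that the transport cost is also minimized over rigid motions \cite{alvarez}. The result is the Procrustes Wasserstein distance. This minimization is not convex, and few cases can be solved. Meugang Toukam \cite{toukam} solved the Gaussian case for the quadratic cost: if $a$ and $b$ list the square roots of the ordered eigenvalues of the two covariances, then the distance is $|a-b|$, and an optimal motion matches the principal axes. The theorem is developed further in \cite{trs}; see also \cite{salmona} for the closely related embedded Wasserstein distance.

Related recent work treats inner product Gromov--Wasserstein alignment in Hilbert spaces \cite{danda}, quadratic transport between elliptical laws \cite{ansari}, and costs that depend on the covariance of the displacement \cite{peyre}. In all these problems a coupling enters only through its second moments. For the cost $|x-y|^p$ with $p\ne2$ this reduction is lost, and we know of no general formula even for two Gaussians in fixed position. For $p\geq 2$, the quadratic theorem gives a lower bound and its linear coupling gives an upper bound. We shall see that both can be off by a constant factor.

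In this article we treat all orders at once, by measuring the Hausdorff distance between two families of entropy balls. Transport between relative entropy balls appears in the work of Yu \cite{yu}, who uses it to express the large deviation exponent of Strassen's problem for $n$-fold products of two fixed laws as $n\to\infty$. Here the spectra are arbitrary, the estimates are non-asymptotic, and the lower bound has to hold for every relative position of the two laws. We obtain the following results.

\begin{itemize}
\item[-] \textbf{Spectral Formula}: For every $p\ge1$, the Procrustes Wasserstein distance of order $p$ is a function $F_p(a,b)$ of the two spectra, defined below, up to an error $C\sigma$. Here $\sigma$ is the largest standard deviation and $C$ is universal (Theorem~\ref{main}). For comparison, the distance itself can be of order $\sigma\sqrt{d+p}$.
\item[-] \textbf{One Alignment for All Costs}: Matching means and principal axes is optimal up to the same error, simultaneously for all convex increasing costs (Theorem~\ref{main}).
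\item[-] \textbf{Exact Alignment}: For centered laws whose covariances have at most two distinct eigenvalues each, no error and no convexity are needed (Theorem~\ref{exact}).
\item[-] \textbf{Application}: We compute the leading correction to $|a-b|$ (Proposition~\ref{expansion}). In some cases it vanishes, and the quadratic formula stays accurate up to orders $p$ proportional to $d$.
\end{itemize}
We do not prove that principal axes are exactly optimal for general spectra when $p\neq2$.

\section{Reminder: Transport costs, Gaussian inequalities and majorization}

Throughout, $C$ and $c_0$ denote positive universal constants that may change from line to line, and the constants in $O(\cdot)$ are universal. Products, quotients and powers of vectors are taken coordinatewise, $1$ also denotes $(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm. We write $K_t=\{x:\dist(x,K)\le t\}$, and $\dist_H$ is the Hausdorff distance.

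\subsection{Transport costs and duality}
A \emph{cost} is a continuous nondecreasing function $\chi:[0,\infty)\to[0,\infty)$. Kantorovich duality \cite[Theorem 5.10]{villani} states that
\begin{equation}\label{dual}
T_\chi(\mu,\nu):=\inf_{X\sim\mu,\,Y\sim\nu}\E\chi(|X-Y|)=\sup\Big\{\int\phi\,d\mu-\int\psi\,d\nu\Big\},
\end{equation}
where the supremum is over bounded continuous $\phi,\psi$ with $\phi(x)-\psi(y)\le\chi(|x-y|)$. We call such pairs \emph{admissible}. The cost $\chi(t)=t^p$ gives $W_p^p$, and the Procrustes Wasserstein distance of order $p$ is
\[
\bar d_p(\mu_0,\mu_1)=\inf_{O\in\Isom(\R^d)}W_p(O_\#\mu_0,\mu_1).
\]

\subsection{The quadratic formula}
From now on $\mu_i=\mathcal N(m_i,\Sigma_i)$ for $i\in\{0,1\}$, and $\bar\mu_i=\mathcal N(0,\Sigma_i)$. We write
\[
\Sigma_0=P_0\operatorname{diag}(a^2)P_0^T,\qquad \Sigma_1=P_1\operatorname{diag}(b^2)P_1^T,\qquad \sigma=\max(a_1,b_1),
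\]
with $P_i\in O(d)$, $a_1\ge\dots\ge a_d\ge0$ and $b_1\ge\dots\ge b_d\ge0$. We leave aside the trivial case $\sigma=0$. Set $\theta^*=P_1P_0^T$ and $O^*x=m_1+\theta^*(x-m_0)$. The theorem of \cite{toukam,trs} reads
\begin{equation}\label{quadratic}
\bar d_2(\mu_0,\mu_1)=W_2(O^*_\#\mu_0,\mu_1)=|a-b|.
\end{equation}
Let $\xi$ have the standard Gaussian law $\gamma$ on $\R^d$. Up to a common isometry, $O^*_\#\mu_0$ and $\mu_1$ are the laws of $a\xi$ and $b\xi$, and the linear coupling $(a\xi,b\xi)$ attains \eqref{quadratic}.

\subsection{Gaussian inequalities}
Let $Z\sim\mathcal N(0,1)$ and $\Psi(r)=\PP(Z\ge r)$. The identity $2\Psi(r)=e^{-r^2/2}\,\E e^{-r|Z|}$ gives
\begin{equation}\label{tail}
e^{-r-r^2/2}\le2\Psi(r)\le e^{-r^2/2}\qquad(r\ge0).
\end{equation}
In particular, a fixed polynomial factor in $1+r$ is absorbed by shifting the argument of $\Psi$ by a constant. The Gaussian isoperimetric inequality \cite{borell} implies that if $\nu$ is Gaussian with covariance at most $\sigma^2I$ and $K$ is closed, then
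\begin{equation}\label{iso}
\nu(K)\ge\Psi(r)\ \Longrightarrow\ \nu(K_{\sigma t})\ge\Psi(r-t)\qquad(r\in\R,\ t\ge0).
\end{equation}
We also use the Gaussian Poincar\'e inequality $\operatorname{Var}f(\xi)\le\E|\nabla f(\xi)|^2$.

\subsection{Majorization}
For $x,y\in\R^d$ with the same sum, $x\prec y$ means that, for each $k$, the sum of the $k$ largest entries of $x$ is at most that of $y$. Equivalently, $\sum_i(x_i-s)_+\le\sum_i(y_i-s)_+$ for all $s\in\R$. If $x\prec y$, then $-x\prec-y$. If moreover $y$ has positive entries, then so does $x$, and $\prod_i x_i\ge\prod_i y_i$. See \cite[Chapter II]{bhatia}. The vector of eigenvalues of a symmetric matrix $M$ is denoted by $\lambda(M)$.

\section{A Spectral Formula for Every Order}

For $g\in(0,\infty)^d$ put
\[
J(g)=\sum_{i=1}^d j(g_i),\qquad j(s)=s^2-1-2\log s .
\]
This is twice the relative entropy of $\mathcal N(0,\operatorname{diag}(g^2))$ with respect to $\gamma$.

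\begin{mydef}
The entropy ball of radius $r\geq 0$ is $\cE_r=\{g\in(0,\infty)^d:J(g)\le r^2\}$. We set
\[
H(r)=\max_{0\le\rho\le r}\dist_H(a\cE_\rho,\,b\cE_\rho),\qquad F_p(a,b)=\big(\E\,H(|Z|)^p\big)^{1/p}.
\]
\end{mydef}

Since $\cE_0=\{1\}$, the value $H(0)=|a-b|$ is the quadratic distance \eqref{quadratic}. The rest of the function $H$ governs the other costs.

\begin{thm}\label{main}
There is a universal constant $C$ such that, for all Gaussian distributions $\mu_0,\mu_1$ in any dimension and every convex cost $\chi$,
\begin{equation}\label{mainchi}
\E\chi\big((H(|Z|)-C\sigma)_+\big)\le\inf_{O\in\Isom(\R^d)}T_\chi(O_\#\mu_0,\mu_1)\le T_\chi(O^*_\#\mu_0,\mu_1)\le\E\chi\big(H(|Z|)+C\sigma\big).
\end{equation}
In particular, for every $p\in[1,\infty)$,
\begin{equation}\label{mainp}
F_p(a,b)-C\sigma\ \le\ \bar d_p(\mu_0,\mu_1)\ \le\ W_p(O^*_\#\mu_0,\mu_1)\ \le\ F_p(a,b)+C\sigma .
\end{equation}
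\end{thm}

\begin{rmk}
Projecting on the coordinate axes shows that $H(r)\ge r\|a-b\|_\infty$. Hence $F_p\ge c_0(|a-b|+\sqrt p\,\|a-b\|_\infty)$, and \eqref{mainp} is asymptotically exact whenever this quantity is large compared with $\sigma$. It does not resolve distances smaller than $\sigma$. Since we may choose $\det\theta^*=1$, the theorem also holds for the infimum over orientation-preserving motions, and for the infimum over $O(d)$ or $SO(d)$ acting on the centered measures.
\end{rmk}

Inequality \eqref{mainp} follows from \eqref{mainchi} by Minkowski's inequality. We prove \eqref{mainchi} in Section~\ref{study}, using two lemmas on entropy balls.

\begin{lemma}\label{balls}
The sets $\cE_r$ and $\mathcal V_r=\{g^2:g\in\cE_r\}$ are compact and convex. Every $g\in\cE_r$ satisfies $|g-1|\le r$ and $|g^2-1|\le r(r+2)$. The functions $r\mapsto\dist_H(a\cE_r,b\cE_r)$ and $H$ are $2\sigma$-Lipschitz.
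\end{lemma}
\begin{proof}
The function $j(s)$ is convex both in $s$ and in $s^2$, tends to infinity at $0$ and at $\infty$, and satisfies $j(s)\ge(s-1)^2$. This gives the first two assertions. Also $(s-1/s)^2\ge j(s)$, so $|\nabla J|^2\ge4J$. Along the flow $\dot g=-\nabla J(g)$, the function $\sqrt J$ therefore decreases at least as fast as arclength increases. Thus $\dist_H(\cE_r,\cE_{r'})\le|r-r'|$, which gives the last assertion.
\end{proof}

\begin{lemma}\label{forms}
For $c\in\R^d$ and $r>0$, let $\Lambda_r(c)=\max_{v\in\mathcal V_r}\langle c,v\rangle$. Then
\begin{equation}\label{legendre}
\Lambda_r(c)=\inf\Big\{\frac1\tau\Big(r^2-\log\prod_i(1-\tau c_i)\Big):\ \tau>0,\ \tau c_i<1\text{ for all }i\Big\},
\end{equation}
and
\begin{equation}\label{chernoff}
\PP\big(\langle c,\xi^2\rangle>\Lambda_r(c)\big)\le e^{-r^2/2},\qquad \PP\big(\langle c,\xi^2\rangle\ge\Lambda_r(c)\big)\ge\Psi(r+C).
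\end{equation}
\end{lemma}
\begin{proof}
We may assume $c\ne0$. For $\tau$ as in \eqref{legendre}, the maximum of $\tau\langle c,g^2\rangle-J(g)$ is $-\log\prod_i(1-\tau c_i)$, attained at $g=(1-\tau c)^{-1/2}$. As $\tau$ runs through its interval, $J(g)$ varies continuously from $0$ to $\infty$. Choosing $\tau$ with $J(g)=r^2$ proves \eqref{legendre}, and for this choice $\Lambda_r(c)=\langle c,g^2\rangle$.

Let $W=\frac12\langle g^2-1,\xi^2-1\rangle$. Since $\tau cg^2=g^2-1$, the change of variables $\xi\mapsto g\xi$ gives
\[
\PP\big(\langle c,\xi^2\rangle\ge\Lambda_r(c)\big)=e^{-r^2/2}\,\E\big[e^{-W}\mathbf 1_{W\ge0}\big].
\]
This proves the first bound in \eqref{chernoff}. For the second, by \eqref{tail} it is enough to show that $q=\PP(0\le W\le1)$ is at least $c_0(1+r)^{-8}$.

The variable $W$ is centered and nonzero, and $\E W^4\le15(\E W^2)^2$. By H\"older's inequality, $\E W_\pm=\frac12\E|W|\ge(\E W^2/60)^{1/2}$. By Cauchy--Schwarz, each of the events $W>0$ and $W<0$ then has probability at least $1/60$. If $q\le1/120$, the variable $\min(W_+,1)$ takes each of the values $0$ and $1$ with probability at least $1/120$. The Poincar\'e inequality now yields
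\[
c_0\le\E\big[|\nabla W|^2\mathbf 1_{0\le W\le1}\big]\le(\E|\nabla W|^4)^{1/2}\sqrt q\le\sqrt3\,|g^2-1|^2\sqrt q\le\sqrt3\,(1+r)^4\sqrt q .\qedhere
\]
\end{proof}

\section{Study of the alignment problem}\label{study}

We first bound the cost of the aligned pair from above. We then show that no other position does much better, and we end with the case where the comparison is exact.

\subsection{Upper bound for the aligned pair}
A single linear map is not efficient enough. We show that a small family of diagonal maps is, with the map chosen according to the point. The size of the family will not depend on $d$.

\begin{prop}\label{sets}
Let $\mu,\nu$ be the laws of $a\xi,b\xi$, and let $r\ge0$. If $K$ is closed and $\mu(K)\ge\Psi(r)$, then $\nu(K_{H(r)+C\sigma})>\Psi(r)$. The same holds with $\mu$ and $\nu$ exchanged.
\end{prop}
\begin{proof}
As $H$ is symmetric in $a$ and $b$, it suffices to prove the first statement. Fix $\rho\ge2$, to be chosen later. Let $R=H(\rho)$ and $\mathcal T=\cE_{3\rho^3}$. For $t\in(0,\infty)^d$ and $v\in[0,\infty)^d$ put
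\[
Q(t,v)=\sum_i(a_i-b_it_i)^2v_i,\qquad S(t,v)=\sum_i\big((t_i^2-1)v_i-2\log t_i\big).
\]
Both are convex in $t$ and affine in $v$. They measure the displacement and the loss of mass caused by the map $x\mapsto tx$: for Borel sets $G$,
\begin{equation}\label{meaning}
Q(t,x^2)=|ax-btx|^2,\qquad \gamma(tG)=\int_Ge^{-S(t,x^2)/2}\,d\gamma(x).
\end{equation}
Direct computation also gives
\begin{equation}\label{identity}
S(t,g^2)=J(tg)-J(g)=J(t)+\langle t^2-1,g^2-1\rangle .
\end{equation}

\emph{Step 1: for each $g\in\cE_\rho$ there is $t\in\mathcal T$ with $Q(t,g^2)\le R^2$ and $S(t,g^2)\le4$.}
Let $\tilde g_i=\max(g_i,1/\rho)$, so that $J(\tilde g)\le J(g)$. By Lemma~\ref{balls}, at most $4\rho^2$ coordinates of $g$ are below $1/2$. Hence $\sum_i(\tilde g_i^2-g_i^2)\le4$. The definition of $H$ provides $h$ with $J(h)\le J(\tilde g)$ and $|a\tilde g-bh|\le R$. Take $t=h/\tilde g$. Then $Q(t,g^2)\le Q(t,\tilde g^2)\le R^2$. Moreover $S(t,\tilde g^2)\le0$ by \eqref{identity}, and
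\[
S(t,g^2)=S(t,\tilde g^2)+\langle1-t^2,\tilde g^2-g^2\rangle\le4 .
\]
Finally $|t^2-1|\le\rho^2|h^2-\tilde g^2|\le4\rho^4$. So \eqref{identity} gives $J(t)\le|t^2-1|\,|\tilde g^2-1|\le8\rho^6$, and $t\in\mathcal T$.

\emph{Step 2: normalization.} Define
\[
u(t,v)=\frac{Q(t,v)-R^2}{\sigma(R+\sigma)},\qquad w(t,v)=S(t,v)-4 .
\]
We claim that $|u|,|w|\le B:=C\rho^8$ on $\mathcal T\times\mathcal V_\rho$. For $w$ this follows from \eqref{identity} and Lemma~\ref{balls}. For $u$, write
\[
(a-bt)g=(a-b)-b(t-1)+(a-bt)(g-1).
\]
By Lemma~\ref{balls}, the last two terms have norm at most $C\sigma\rho^4$, and $|R-|a-b||\le2\sigma\rho$. Thus $|\sqrt Q-R|\le C\sigma\rho^4$, and so $|Q-R^2|\le C\rho^8\sigma(R+\sigma)$.

\emph{Step 3: a small family of maps.} Let $n=\lceil4B\rceil$. For $k=0,\dots,n$ consider the linear form $\ell_k(u,w)=(1-\frac kn)u+\frac knw$ on $\R^2$. The function $\ell_k(u(t,v),w(t,v))$ is continuous, convex in $t$ and affine in $v$, and $\mathcal T$, $\mathcal V_\rho$ are compact and convex. So the minimum over $t$ and the maximum over $v$ commute \cite{sion}. By Step 1, there is $t^{(k)}\in\mathcal T$ with
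\[
\ell_k\big(u(t^{(k)},v),w(t^{(k)},v)\big)\le0\qquad\text{for all }v\in\mathcal V_\rho .
\]
Let $\mathcal F$ consist of the vectors $(1-\frac ln)t^{(k)}+\frac lnt^{(k+1)}$ with $0\le k<n$ and $0\le l\le n$. It has at most $(n+1)^2$ elements.

For $x\in\R^d$ let $z_k=(u(t^{(k)},x^2),w(t^{(k)},x^2))$. Call $x$ \emph{good} if $z_k\in[-B,B]^2$ and $\ell_k(z_k)\le0$ for all $k$. These are $5(n+1)$ affine inequalities in $x^2$, each valid on $\mathcal V_\rho$. By \eqref{chernoff}, the points that are not good have $\gamma$-measure at most $5(n+1)e^{-\rho^2/2}$.

We claim that for each good $x$ there is $t\in\mathcal F$ with $u(t,x^2)\le1$ and $w(t,x^2)\le1$. The first coordinate of $z_0$ and the second coordinate of $z_n$ are nonpositive. If one of these points has both coordinates nonpositive, we are done. Otherwise they lie on opposite sides of the diagonal, and some segment $[z_k,z_{k+1}]$ contains a point $(y,y)$. Since $\ell_k(z_k)\le0$ and $\ell_k(z_{k+1})\le\ell_{k+1}(z_{k+1})+2B/n\le2B/n$, we get $y\le2B/n$. Rounding the position on the segment to a multiple of $1/n$ changes each coordinate by at most $2B/n$. The resulting point has both coordinates at most $4B/n\le1$, and the claim follows from convexity in $t$. For this $t$,
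\begin{equation}\label{goodmap}
|ax-btx|\le R+\sigma,\qquad S(t,x^2)\le5 .
\end{equation}

\emph{Step 4: conclusion.} Take $\rho=r+C_1$. Since $n\le C\rho^8$, \eqref{tail} lets us choose a universal $C_1\ge2$ with $5(n+1)e^{-\rho^2/2}\le\Psi(r)/2$. The good points $x$ with $ax\in K$ then have measure at least $\Psi(r)/2$. Hence a single $t\in\mathcal F$ satisfies \eqref{goodmap} on a Borel set $G$ of such points with $\gamma(G)\ge\Psi(r)/(2(n+1)^2)$. By \eqref{meaning} and \eqref{tail},
\[
\nu(K_{R+\sigma})\ge\gamma(tG)\ge e^{-5/2}\gamma(G)\ge c_0\rho^{-16}\Psi(r)\ge\Psi(r+C).
\]
By \eqref{iso}, a further enlargement by $(C+1)\sigma$ has measure at least $\Psi(r-1)$. Since $R\le H(r)+2C_1\sigma$, the proof is complete.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{mainchi}]
Let $\mu,\nu$ be as in Proposition~\ref{sets}, and let $(\phi,\psi)$ be admissible. Choose nondecreasing $f_0,f_1:\R\to\R$ such that $f_0(Z)$ has the law $\phi_\#\mu$ and $f_1(Z)$ has the law $\psi_\#\nu$. Fix $z\in\R$ and let $\Delta=H(|z|)+C\sigma$.

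If $z\ge0$, the set $K=\{\phi\ge f_0(z)\}$ has $\mu(K)\ge\Psi(z)$. On $K_\Delta$ we have $\psi\ge f_0(z)-\chi(\Delta)$, and $\nu(K_\Delta)>\Psi(z)$. Therefore $f_1(z)\ge f_0(z)-\chi(\Delta)$.

If $z<0$, the set $K=\{\psi\le f_1(z)\}$ has $\nu(K)\ge\Psi(|z|)$. On $K_\Delta$ we have $\phi\le f_1(z)+\chi(\Delta)$, and $\mu(K_\Delta)>\Psi(|z|)$. The same inequality follows.

Integrating in $z$ gives $\int\phi\,d\mu-\int\psi\,d\nu\le\E\chi(H(|Z|)+C\sigma)$, and we conclude by \eqref{dual}.
\end{proof}

\subsection{Lower bound for an arbitrary position}
We separate the two laws by quadrics. For aligned laws, diagonal quadrics would do. The next construction replaces diagonal matrices when the covariances do not commute.

Suppose that the leading principal minors of $P_1^TP_0$ are nonzero. Then $P_1^TP_0=LU$ with $L$ lower and $U$ upper triangular. Let $v_1,\dots,v_d$ be the columns of $P_1L$. For each $k$, the first $k$ of them span the same space as the first $k$ columns of $P_0$, and the last $k$ span the same space as the last $k$ columns of $P_1$. Let $\Pi_A$ be the orthogonal projection on $\operatorname{span}\{v_i:i\in A\}$. For $x\in\R^d$ define
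\[
\Gamma(x)=sI+\int_s^\infty\Pi_{\{i:\,x_i>t\}}\,dt ,
\]
which does not depend on the choice of $s\le\min_ix_i$. Equivalently, apply Gram--Schmidt to the $v_i$ in order of decreasing $x_i$; then $\Gamma(x)$ is diagonal in the resulting basis, with entries $x_i$. In particular, if $a$ and $b$ have positive entries,
\begin{equation}\label{precision}
\Sigma_0^{-1}=-\Gamma(-a^{-2}),\qquad\Sigma_1^{-1}=\Gamma(b^{-2}).
\end{equation}
Subspaces adapted to two flags are the tool of Hersch and Zwahlen \cite{hersch} for eigenvalue inequalities. The first half of the following proof uses the monotonicity argument of \cite{crandall,li}.

\begin{lemma}\label{major}
For all $x,y\in\R^d$, we have $\lambda(\Gamma(x)-\Gamma(y))\prec x-y$ and $x+y\prec\lambda(\Gamma(x)+\Gamma(y))$.
\end{lemma}
\begin{proof}
The sums agree because $\tr\Gamma(x)=\sum_ix_i$. The map $\Gamma$ is increasing from the coordinatewise order to the order of symmetric matrices, and $\Gamma(y+s1)=\Gamma(y)+sI$. With $z=\max(x,y+s1)$, it follows that
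\[
\Gamma(x)-\Gamma(y)-sI\preceq\Gamma(z)-\Gamma(y+s1).
\]
The right side is positive semidefinite, with trace $\sum_i(x_i-y_i-s)_+$. This number therefore bounds the sum of the positive eigenvalues of the left side, which proves the first relation.

Next, $\tr(\Pi_A\Pi_{A'})\ge\tr(\Pi_{A\cap A'}\Pi_{A'})=\#(A\cap A')$. Integrating gives $\tr(\Pi_A\Gamma(x))\ge\sum_{i\in A}x_i$, and likewise for $y$. Since $\Pi_A$ has rank $\#A$, the sum of the $\#A$ largest eigenvalues of $\Gamma(x)+\Gamma(y)$ is at least $\sum_{i\in A}(x_i+y_i)$. This proves the second relation.
\end{proof}

\begin{prop}\label{separation}
For every coupling $(X,Y)$ of $\mu_0$ and $\mu_1$, all $r\ge1$ and all $s\ge0$,
\begin{equation}\label{sep}
\PP\big(|X-Y|\ge H(r)-C\sigma-2\sigma s\big)\ge\PP(|Z-r|\le s).
\end{equation}
\end{prop}
\begin{proof}
It suffices to prove \eqref{sep} with $R=\dist_H(a\cE_r,b\cE_r)$ in place of $H(r)$. Indeed, the right side decreases with $r$, and by Lemma~\ref{balls} restricting the maximum defining $H(r)$ to $[1,r]$ changes it by at most $2\sigma$.

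We may also assume that $a,b$ have positive entries and that the leading principal minors of $P_1^TP_0$ are nonzero. To see this, add small independent isotropic Gaussian noise to $X$ and $Y$, and rotate $Y$ slightly. The condition on minors is dense, since each minor is analytic and not identically zero on either component of $O(d)$. The inequality passes to the limit because $R$ and $\sigma$ are continuous in $(a,b)$ and the event is closed.

\emph{Step 1: two quadratic forms.} After exchanging $\mu_0$ and $\mu_1$ if necessary, there are $g,h\in\cE_r$ such that $bh$ is the point of $b\cE_r$ nearest to $ag$, and $u=ag-bh$ has norm $R$. Put
\[
k=\frac{bh}{ag},\qquad\alpha=1-k,\qquad\beta=\frac1k-1,\qquad t_0=\langle u,ag\rangle,\qquad t_1=\langle u,bh\rangle .
\]
Then $t_0-t_1=R^2$ and $\Lambda_r(\alpha a^2)\ge\langle\alpha a^2,g^2\rangle=t_0$. By the nearest point property, the function $v\mapsto\langle bu,\sqrt v\rangle$ attains its maximum over the convex set $\mathcal V_r$ at $h^2$. Its gradient there is $bu/(2h)=\beta b^2/2$. Hence $\Lambda_r(\beta b^2)=\langle\beta b^2,h^2\rangle=t_1$.

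Let $M=\Gamma(\alpha)$ and $N=\Gamma(\beta)$. The vectors $\alpha$ and $\beta$ are ordered in the same way, so $M$ and $N$ are diagonal in a common orthonormal basis, with entries $\alpha_i$ and $\beta_i$. For real $x,y$ we have $(x-y)^2-\alpha_ix^2+\beta_iy^2=(k_ix-y)^2/k_i\ge0$. Therefore
\begin{equation}\label{adm}
x^TMx-y^TNy\le|x-y|^2\qquad(x,y\in\R^d).
\end{equation}

\emph{Step 2: comparison with the aligned position.} Let $c=\lambda(\Sigma_0^{1/2}M\Sigma_0^{1/2})$ and $c'=\lambda(\Sigma_1^{1/2}N\Sigma_1^{1/2})$. Since $\Gamma$ is positively homogeneous, \eqref{precision} and Lemma~\ref{major} give, for $\tau>0$,
\[
a^{-2}-\tau\alpha\prec\lambda(\Sigma_0^{-1}-\tau M),\qquad\lambda(\Sigma_1^{-1}-\tau N)\prec b^{-2}-\tau\beta .
\]
By the first relation, if all $1-\tau c_i$ are positive, then so are all $1-\tau\alpha_ia_i^2$, and
\[
\prod_i(1-\tau c_i)=\det\Sigma_0\,\det(\Sigma_0^{-1}-\tau M)\le\prod_i(1-\tau\alpha_ia_i^2).
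\]
By the second, if all $1-\tau\beta_ib_i^2$ are positive, then so are all $1-\tau c_i'$, and $\prod_i(1-\tau c_i')\ge\prod_i(1-\tau\beta_ib_i^2)$. Formula \eqref{legendre} now yields
\[
\Lambda_r(c)\ge\Lambda_r(\alpha a^2)\ge t_0,\qquad\Lambda_r(c')\le\Lambda_r(\beta b^2)=t_1 .
\]

\emph{Step 3: choice of a center.} Let $V_+$ be the image under $\Sigma_0^{1/2}$ of the positive spectral subspace of $\Sigma_0^{1/2}M\Sigma_0^{1/2}$. Let $V_-$ be the image under $\Sigma_1^{1/2}$ of the nonpositive spectral subspace of $\Sigma_1^{1/2}N\Sigma_1^{1/2}$. Their dimensions add up to $d$, because $\alpha_i$ and $\beta_i$ have the same sign. The form $M$ is positive definite on $V_+$, the form $N$ is nonpositive on $V_-$, and $M\preceq N$ by \eqref{adm}. Thus $\R^d=V_+\oplus V_-$, and there is $z$ with $z-m_0\in V_+$ and $z-m_1\in V_-$.

The variable $(X-z)^TM(X-z)$ has the law of $\sum_ic_i(\xi_i-\omega_i)^2$, where $\omega_i=0$ unless $c_i>0$. Since $|Z-\omega|$ is stochastically at least $|Z|$ for every $\omega$, this variable is stochastically at least $\langle c,\xi^2\rangle$. In the same way, $(Y-z)^TN(Y-z)$ is stochastically at most $\langle c',\xi^2\rangle$.

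\emph{Step 4: conclusion.} By \eqref{adm}, the closed sets
\[
K=\{x:(x-z)^TM(x-z)\ge t_0\},\qquad K'=\{y:(y-z)^TN(y-z)\le t_1\}
\]
are at distance at least $R$. Steps 2 and 3, together with \eqref{chernoff} and $r\ge1$, give
\[
\mu_0(K)\ge\Psi(r+C),\qquad\mu_1(K')\ge1-e^{-r^2/2}\ge\Psi(C-r).
\]
Enlarge both sets by $\sigma(C+s)$. By \eqref{iso}, $X$ lies in the first enlargement with probability at least $\Psi(r-s)$, and $Y$ lies outside the second with probability at most $\Psi(r+s)$. Hence $|X-Y|\ge R-2\sigma(C+s)$ with probability at least $\Psi(r-s)-\Psi(r+s)=\PP(|Z-r|\le s)$.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{mainchi}]
An isometry does not change the spectrum of a covariance, so Proposition~\ref{separation} applies to every coupling $(X,Y)$ of $O_\#\mu_0$ and $\mu_1$. For $r>0$ let
\[
q(r)=\sup\{t:\PP(|X-Y|\ge t)\ge\PP(|Z|\ge r)\},
\]
so that $q(|Z|)$ has the law of $|X-Y|$.

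For $r\ge1$, log-concavity of $\Psi$ gives $\Psi(r-1)/\Psi(r)\ge\Psi(0)/\Psi(1)>3$. Hence $\PP(|Z-r|\le1)\ge2\Psi(r)$, and \eqref{sep} with $s=1$ gives $q(r)\ge H(r)-C\sigma$.

For $0<r<1$, apply \eqref{sep} at radius $1$ with $s=2/\sqrt r$. Since $\PP(|Z-1|>s)\le2/s^2=r/2\le\PP(|Z|<r)$, we get $q(r)\ge H(1)-C\sigma-4\sigma/\sqrt r$. As $r^{-1/2}$ is integrable at $0$, the conditional mean of $q(|Z|)$ given $|Z|<1$ is at least $H(1)-C\sigma$.

Replace $q(|Z|)$ by this mean on the event $|Z|<1$. The new variable is everywhere at least $(H(|Z|)-C\sigma)_+$, and by Jensen's inequality the expectation of $\chi$ has not increased. This completes the proof of Theorem~\ref{main}.
\end{proof}

\subsection{Case of two distinct eigenvalues}
The next result covers all nondegenerate Gaussians in the plane. Its proof applies two-point symmetrization \cite{baernstein} to the dual problem. Rearrangements of Kantorovich potentials are used for a different problem in \cite{candau}.

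\begin{thm}\label{exact}
Suppose that $\Sigma_0$ and $\Sigma_1$ are positive definite and that each has at most two distinct eigenvalues. Then for every cost $\chi$, convex or not,
\[
\min_{\theta\in O(d)}T_\chi(\theta_\#\bar\mu_0,\bar\mu_1)=T_\chi(\theta^*_\#\bar\mu_0,\bar\mu_1).
\]
\end{thm}
\begin{proof}
We first treat a rotation in one plane.

\begin{lemma}\label{plane}
Let $\mu,\nu$ be centered nondegenerate Gaussians whose covariances leave a plane $E$ invariant and have a common major axis in $E$. If $\nu'$ is obtained from $\nu$ by a rotation of $E$ that fixes $E^\perp$, then $T_\chi(\mu,\nu)\le T_\chi(\mu,\nu')$.
\end{lemma}
\begin{proof}
Choose orthonormal coordinates $x_1,x_2$ in $E$ such that the common major axis makes an angle $\omega\in[0,\pi/2]$ with the $x_1$-axis and that of $\nu'$ makes the angle $-\omega$. Let $\mathsf S$ change the sign of $x_2$, and let $\mathsf R$ change the signs of both $x_1$ and $x_2$. Then $\nu'=\mathsf S_\#\nu$, and $\mu,\nu$ are $\mathsf R$-invariant. On $\Omega=\{x_1x_2\ge0\}$, the densities of $\mu$ and $\nu$ are at least as large at $x$ as at $\mathsf Sx$.

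Let $(\phi,\psi)$ be admissible. After averaging, we may assume that both functions are $\mathsf R$-invariant. Then
\[
\phi(x)-\psi(y)\le\tilde c(x,y):=\min\big(\chi(|x-y|),\chi(|x-\mathsf Ry|)\big).
\]
Define $\phi^*=\max(\phi,\phi\circ\mathsf S)$ on $\Omega$ and $\phi^*=\min(\phi,\phi\circ\mathsf S)$ elsewhere, and define $\psi^*$ in the same way.

We check that $\phi^*(x)-\psi^*(y)\le\tilde c(x,y)$. If $x,y$ are both in $\Omega$ or both outside, this follows from $\tilde c(\mathsf Sx,\mathsf Sy)=\tilde c(x,y)$. Otherwise $x_1y_1x_2y_2\le0$, so $|x_1y_1+x_2y_2|\le|x_1y_1-x_2y_2|$ and therefore $\tilde c(x,\mathsf Sy)\le\tilde c(x,y)$. In that case all four possible differences are at most $\tilde c(x,y)$.

On each pair $\{x,\mathsf Sx\}$, the function $\phi^*$ takes its larger value where the density of $\mu$ is larger, and $\psi^*$ takes its larger value where the density of $\nu'$ is smaller. Hence
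\[
\int\phi\,d\mu-\int\psi\,d\nu\le\int\phi^*d\mu-\int\psi^*d\nu'\le T_\chi(\mu,\nu'),
\]
and \eqref{dual} proves the lemma.
\end{proof}

Now fix $\theta\in O(d)$. Each of $\theta\Sigma_0\theta^T$ and $\Sigma_1$ is a multiple of $I$ plus a multiple of an orthogonal projection. For any two orthogonal projections, $\R^d$ is an orthogonal sum of lines and planes invariant under both (Jordan's theorem; see \cite{halmos}). Align the major axes in each of these planes in turn. By Lemma~\ref{plane} the cost does not increase, and the covariances now commute.

If two vectors of a common orthonormal eigenbasis carry oppositely ordered eigenvalues, a quarter turn of one measure in their plane corrects the order. By Lemma~\ref{plane} again, the cost does not increase. After finitely many such turns the eigenvalues are ordered in the same way, and the pair is isometric to $(\theta^*_\#\bar\mu_0,\bar\mu_1)$.
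\end{proof}

\section{Application: The Range of Validity of the Quadratic Formula}

We now ask for which orders $p$ the distance $\bar d_p$ is still described by \eqref{quadratic}. Put
\[
\delta=a-b,\qquad D=|\delta|,\qquad\kappa=\big|\,|a\delta|-|b\delta|\,\big| .
\]

\begin{prop}\label{expansion}
There is a universal $c_0>0$ such that, if $p\ge1$, $D>0$ and $\eta:=p\sigma^2/D^2\le c_0$, then
\[
\bar d_p(\mu_0,\mu_1)=D+\frac{p\,\kappa^2}{4D^3}\big(1+O(\eta)\big)+O(\sigma).
\]
\end{prop}
\begin{proof}
We first show that for all $c\in\R^d$ and $r\ge0$,
\begin{equation}\label{support}
\Big|\max_{g\in\cE_r}\langle c,g-1\rangle-\frac{r|c|}{\sqrt2}\Big|\le r^2\|c\|_\infty .
\end{equation}
Let $1+x\in\cE_r$ and $y_i=x_i/(1+|x_i|)$. Then $j(1+x_i)\ge2x_i^2/(1+|x_i|)\ge2y_i^2$, so $|y|\le r/\sqrt2$. Also $\sum_i|x_i-y_i|\le|x|^2\le r^2$. This gives the upper bound. For the lower bound assume $c\neq0$ and let $\varepsilon=r\|c\|_\infty/|c|$. If $\varepsilon\ge1$, take $g=1$. Otherwise take $g=1+(1-\varepsilon)rc/(\sqrt2|c|)$, which lies in $\cE_r$ because $j''\le4/(1-\varepsilon)^2$ on $[1-\varepsilon,\infty)$.

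For $g,h\in\cE_r$ we have
\[
|ag-bh|^2=D^2+2\langle a\delta,g-1\rangle-2\langle b\delta,h-1\rangle+O(\sigma^2r^2).
\]
Apply \eqref{support} to both halves of the Hausdorff distance, and maximize over the radius. With $\beta=\kappa/(\sqrt2D^2)$, we obtain
\begin{equation}\label{Hexp}
H(r)^2/D^2=1+2\beta r+O(\sigma^2r^2/D^2).
\end{equation}
Note that $\beta\le\sigma/D$, so $p\beta^2\le\eta$.

From \eqref{Hexp}, $H(r)^p\le D^p\exp(p\beta r+C\eta r^2)$. For $t\ge0$ and $0\le s<1$, rescaling the bound $\E e^{t|Z|}\le e^{t+t^2/2}$ gives
\[
\E e^{t|Z|+sZ^2/2}\le(1-s)^{-1/2}\exp\Big(\frac t{\sqrt{1-s}}+\frac{t^2}{2(1-s)}\Big).
\]
Hence $\log(F_p/D)\le\frac12p\beta^2(1+C\eta)+C\sigma/D$.

Conversely, $F_p\ge H(r)\,\PP(|Z|\ge r)^{1/p}$, since $H$ is nondecreasing. At $r=p\beta$, \eqref{Hexp} gives $\log(H(r)/D)\ge p\beta^2(1-C\eta)$. With \eqref{tail}, this yields $\log(F_p/D)\ge\frac12p\beta^2(1-C\eta)-\sigma/D$. Exponentiating these two bounds and applying \eqref{mainp} proves the proposition.
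\end{proof}

\begin{rmk}
Let $b=(1,\dots,1)$, and let $a$ have $k$ entries equal to $2$ and the others equal to $0$. Then $D=\sqrt d$ and $\kappa=|2\sqrt k-\sqrt d|$. For $1\le p\le c_0d$,
\[
\bar d_p(\mu_0,\mu_1)=\sqrt d+\Big(2\sqrt{k/d}-1\Big)^2\frac p{4\sqrt d}\big(1+O(p/d)\big)+O(1).
\]
For every $k$, the linear coupling $(a\xi,b\xi)$ costs $(\E|\xi|^p)^{1/p}$, which is the value of $\bar d_p$ for $k=0$. Take $p$ to be a small fixed multiple of $d$, and let $d$ grow. If $k=d/2$, the distance differs by a multiple of $\sqrt d$ both from the quadratic value and from the cost of the linear coupling. If $k=d/4$, it equals $\sqrt d+O(1)$: the quadratic formula remains accurate, although the coupling that proves it is no longer close to optimal.
\end{rmk}

\end{document}
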